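# Hierarchical Submodular Maximization: One Ordering for All Ranks of a Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**—Entropy-rate clustering grows a forest greedily, and each intermediate forest attains half of the best gain for its number of clusters. We ask how good a single nested sequence of solutions can be. For any monotone submodular function and any matroid, we compute one ordering of a basis whose first $k$ elements give a $(1-1/e-\varepsilon)$-approximation to the best independent set of size $k$. This holds simultaneously for every $k$ whose optimum is at least $C$ times the largest value of one element, where $C=O(\varepsilon^{-2}\log(1/\varepsilon))$. The algorithm is randomized and runs in polynomial time for fixed $\varepsilon$. A second polynomial-time algorithm achieves the ratio $\frac12+\delta$ at every $k$ on every instance, for an absolute but non-explicit $\delta>0$. Some restriction in the first result is necessary: there is an instance with no ordering of ratio $0.619$. Unless NP $\subseteq$ BPP, the constant $1-1/e$ is optimal, and no efficient algorithm guarantees $0.586$ at every $k$.

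**Index Terms**—hierarchical clustering, submodular function, matroid, incremental maximization, fixed point

## 1 Introduction

Liu, Tuzel, Ramalingam, and Chellappa [1] cluster a graph by maximizing a monotone submodular function over its forests with $K$ components. Their greedy algorithm has approximation ratio $\frac12$. It is also agglomerative. For a fixed objective, one run produces nested clusterings, and the bound holds for all $K$ together.

When $K$ is given in advance, the optimal ratio $1-1/e$ is achievable [4], [5]. However, the solutions obtained for different $K$ need not be nested. An edge that is valuable early may later become redundant while still excluding a better edge. The optima at different levels therefore conflict, and it is not clear that any hierarchy improves on $\frac12$, even with unlimited computation.

We show that nesting costs only the value of a bounded number of elements, apart from an arbitrarily small loss in the ratio $1-1/e$. We also show that $\frac12$ can be beaten at all levels, including those where a few elements dominate.

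### 1.1 Related Work

#### 1.1.1 Maximization at one rank

Greedy achieves $\frac12$ over a matroid [2]. The ratio $1-1/e$, in some cases up to $\varepsilon$, is reached by continuous greedy [4], by non-oblivious local search [6], [7], and by a Poisson exchange process [8]. These methods treat one constraint at a time.

We borrow the continuous growth of a fractional solution from [4]. Rounding, and the use of a linear program to serve several objectives in one step, come from Chekuri, Vondrák, and Zenklusen [9]. Their objectives are compared with one common feasible solution, whereas ours have incompatible optima. Our feasibility invariant is a fractional form of the exchanges in [8].

#### 1.1.2 Incremental solutions

Guarantees for all sizes have been studied for matchings [10], general objectives [11], and metric clustering [12]. Without a matroid constraint, greedy already gives $1-1/e$ at every size [3]. Bienkowski et al. [13] improve this to about $1/1.373$ when computation is unrestricted. Asadpour et al. [14] approximate a weighted sum of prefix values within $1-1/e$, again without a matroid constraint on the elements. To our knowledge, $\frac12$ is the best published guarantee for a single ordering in a general matroid.

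### 1.2 Contributions

- We compute one hierarchy with ratio $1-1/e-\varepsilon$ at every level whose optimum exceeds a constant multiple, depending on $\varepsilon$, of the largest singleton value (Theorem 1).
- We obtain the ratio $\frac12+\delta$ at all levels of all instances, with a non-explicit $\delta>0$ (Theorem 2).
- We prove limits for both results (Theorem 3).

Section 2 collects tools and Section 3 states the main results. Section 4 gives the algorithms and Section 5 their limits. The remaining proofs appear in the supplementary material after Section 6.

## 2 Preliminaries

**Submodularity:** Let $E$ have $n$ elements. The function $f:2^E\to\mathbb R$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(B|A)=f(A\cup B)-f(A)$ and $c=1-1/e$. For vectors, $|x|$ is the $\ell_1$ norm.

**Matroid:** $M$ is a loopless matroid of rank $r$ on $E$. Both $f$ and $M$ are given by oracles. Let $\mathrm{OPT}_k$ be the largest value of an independent set of size $k$, and put $m=\mathrm{OPT}_1$. We assume $m>0$, since otherwise every ordering is optimal.

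By Brualdi's theorem [15], any independent sets $A,O$ of equal size admit a bijection $\sigma:A\to O$ such that each $A-a+\sigma(a)$ is independent and has that same size.

**Matroid polytope:** The convex hull $\mathcal P$ of the independent sets is down-closed and has a polynomial-time separation algorithm. Its points with $|x|\le k$ form the convex hull of the independent sets of size at most $k$. All maximal points of $\mathcal P$ below a given vector have the same norm [16]. Applying the last fact below $x+z$ gives

$$x,z\in\mathcal P\ \Longrightarrow\ x+z-b\in\mathcal P\ \text{ for some } 0\le b\le z \text{ with } |b|\le|x|. \tag{1}$$

**Swap rounding:** A point $x\in\mathcal P$ can be rounded in polynomial time to a random independent set $J$ with the following properties for $0<\varepsilon\le1$ [9, Corollary 1.2 and Theorem 1.4].

- If $A\subseteq E$ and $\mu\ge x(A)$, then $\Pr[|J\cap A|\ge(1+\varepsilon)\mu]\le e^{-\varepsilon^2\mu/3}$.
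- Let $f'$ be monotone submodular with marginals at most $m$. Let $\mu$ be its mean when elements are sampled independently with probabilities $x$. Then $\mathbb Ef'(J)\ge\mu$ and $\Pr[f'(J)\le(1-\varepsilon)\mu]\le e^{-\varepsilon^2\mu/(8m)}$.

**Poisson extension:** For $x\ge0$, let $Z$ contain each element $a$ independently with probability $1-e^{-x_a}$, and put $F(x)=\mathbb Ef(Z)$. Then $\partial_aF(x)=\mathbb Ef(a|Z)$. This derivative lies in $[0,m]$, is nonincreasing in $x$, and is $m$-Lipschitz in the $\ell_1$ norm.

Hence $F$ is monotone, subadditive, and concave along nonnegative directions. Submodularity gives (2) below, and swap rounding in the rank-$k$ truncation gives (3):

$$F(x)+\nabla F(x)\cdot\mathbf 1_O\ge f(O)\quad\text{for all }O\subseteq E, \tag{2}$$

$$F(x)\le\mathrm{OPT}_k\quad\text{if }x\in\mathcal P,\ |x|\le k. \tag{3}$$

## 3 Problem Formulation

### 3.1 Hierarchies

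A *hierarchy* is an ordered basis of $M$. Its *level* $k$ is the set $S_k$ of its first $k$ elements.

**Theorem 1:** For $0<\varepsilon\le1/20$ there is an integer $C=O(\varepsilon^{-2}\log(1/\varepsilon))$ with the following property. A randomized algorithm running in time $(n/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ returns, with probability at least $0.9$, a hierarchy satisfying

$$f(S_k)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}_k\quad\text{for all }k\text{ with }\mathrm{OPT}_k\ge Cm.$$

**Theorem 2:** For $0<\varepsilon\le1/20$ there are constants $\delta>0$ and $C'$, depending only on $\varepsilon$, and a randomized polynomial-time algorithm that returns, with probability at least $0.9$, a hierarchy satisfying

$$f(S_k)\ge\max\left\{\left(\tfrac12+\delta\right)\mathrm{OPT}_k,\ (1-1/e-\varepsilon)\,\mathrm{OPT}_k-C'm\right\}\quad\text{for all }k.$$

In both theorems, the inequalities hold together for the one ordering returned. The constants in Theorem 2, including the exponent of its running time, come from a compactness argument and are not explicit.

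### 3.2 Entropy-Rate Clustering

Take a connected weighted graph $(V,E)$ and the objective $\mathcal F=\mathcal H+\lambda\mathcal B$ of [1], with $\lambda\ge0$ held fixed across levels. By [1, Lemmas 1 and 2], $f=\mathcal F-\mathcal F(\emptyset)$ is monotone and submodular. A hierarchy in the graphic matroid defines a dendrogram whose level $k$ has $|V|-k$ clusters. Theorem 2 therefore improves the bound of [1] for all numbers of clusters at once.

This $f$ is additive on matchings. If the graph has a matching of $2C$ edges, each of value at least $m/2$, then Theorem 1 covers every $K\le|V|-2C$.

## 4 Optimization and Implementation

We grow a fractional solution in stages, one for each target value. For any choice of stage durations, a certain weighted average of the levels meets its target. A fixed-point argument then gives durations for which every level does.

The difficulty is that a greedy process depends discontinuously on its durations. We therefore run many short-lived copies with different durations and couple their choices, so that local averages of the copies remain valid.

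### 4.1 Stages and Copies

In Sections 4.1–4.3 we assume $\varepsilon\le1/200$ and prove the ratio $c-15\varepsilon$. The targets are

$$G_i=(1+\varepsilon)^im,\qquad 1\le i\le\bar d=\lfloor\log_{1+\varepsilon}r\rfloor.$$

The remaining parameters are

$$w=\lceil\log_{1+\varepsilon}(4/\varepsilon^2)\rceil,\qquad W=\lceil2w/\varepsilon\rceil,\qquad H=\lceil\ln(1+r/\varepsilon)\rceil,$$

$$N=\lceil2r^2(H+1)/\varepsilon\rceil,\qquad \rho=\frac{\varepsilon}{6w},\qquad \xi=\frac{\rho}{\lceil6Wr^2/\varepsilon\rceil}.$$

The choice of $w$ ensures

$$\sum_{1\le j\le i-w}2G_j\le\varepsilon G_i. \tag{4}$$

**Classes:** Stage $i$ selects a size $k_i\ge k_{i-1}$, where $k_j=0$ for $j\le0$. It opens *class* $i$, which represents $n_i=k_i-k_{i-1}$ positions of the ordering. Class $j$ is *active* in stages $j,\dots,j+w-1$. After it has been active for time $s$, its *fill* is

$$\theta(s)=1+\ln(1-ce^{-s}).$$

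We have $\theta(0)=0$, $\theta<1$, $0<\theta'<2$, and $(\ln\theta')'\ge-e$.

**Copies:** A copy is a pair $(\alpha,t)$, where $-W<\alpha\le\bar d$ is an integer. The vector $t$ assigns to each stage in $[\alpha,\alpha+W)$ a duration in $[0,H+1]$ that is a multiple of $\xi$. The copy *owns* the classes in $[\alpha,\alpha+W-w)$.

For each owned class, the copy keeps a vector $x_j^{\alpha,t}\ge0$, initially zero. Let $\phi_j$ be the fill of that class according to the durations $t$. We maintain

$$|x_j^{\alpha,t}|\le\phi_jn_j,\qquad \sum_j\frac{x_j^{\alpha,t}}{\varepsilon+\phi_j}\in\mathcal P. \tag{5}$$

**Averages:** For $h\in[0,H]^{\bar d}$, define random durations $t(h)$ as follows. Add an independent uniform number from $[0,\rho]$ to each $h_i$, and round up to a multiple of $\xi$. Put

$$x_j(h)=\frac1W\sum_{\alpha\text{ owning }j}\mathbb E\,x_j^{\alpha,t(h)}.$$

Other vectors attached to copies are averaged in the same way. During stage $i$, the *state* is

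$$\bar x(h)=\sum_{i-2w<j\le i}x_j(h).$$

It is continuous in $h$ and depends on at most $3W$ consecutive coordinates. We call $h$ a *grid point* if its coordinates are multiples of $\xi$.

### 4.2 Coupled Greedy Steps

Each stage has $N$ steps. In a step of stage $i$, copy $(\alpha,t)$ advances time by $t_i/N$. The fill of each of its active classes rises by some $\delta_j\le\varepsilon/r^2$, and $x_j^{\alpha,t}$ increases by $\delta_jy_j^{\alpha,t}$.

The directions $y_j^{\alpha,t}\ge0$ of all copies are found by one linear program. It requires that $|y_j^{\alpha,t}|\le n_j$, that (5) hold after the step, and that every grid point satisfy

$$F(\bar x(h))+\nabla F(\bar x(h))\cdot\sum_{j\text{ active}}y_j(h)\ \ge\ (1-3\varepsilon)G_i. \tag{6}$$

Here $\bar x(h)$ is the state before the step. The program uses sampled estimates of $F$, accurate to $\varepsilon m/2$, and of its partial derivatives, accurate to $\varepsilon m/(2r)$. The left side of (6) is thus in error by at most $\varepsilon m$. We assume below that all estimates have this accuracy.

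**Algorithm 1:** Construction of the copies.

```
for each stage i = 1, 2, ..., d_bar
    for k = k_(i-1), ..., r
        set n_i = k - k_(i-1) and attempt the N steps
        if all N programs are feasible
            set k_i = k and go to the next stage
        otherwise undo the attempted steps
    if no k succeeded, stop
```

Let $d$ be the number of completed stages. The next lemma shows that an optimal set can be divided among the classes, whatever they already contain.

**Lemma 1:** Let $n_1,\dots,n_i$ be nonnegative integers with sum $k$, and let $O$ be independent of size $k$. Suppose $v_j\ge0$, $|v_j|\le n_j$, $\sum_jv_j\in\mathcal P$, and $0\le q_j\le1/r$. Then there are $y_j\ge0$ such that

$$|y_j|=n_j,\qquad\sum_jy_j=\mathbf 1_O,\qquad\sum_j\big((1-q_j)v_j+q_jy_j\big)\in\mathcal P.$$

Different copies divide $O$ differently, but (6) involves only the sum of their directions. One optimal set therefore serves all grid points, which leads to the following.

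**Lemma 2:** If $i\ge1$ and $G_i\le\mathrm{OPT}_k$, then $i\le d$ and $k_i\le k$. Moreover, $\mathrm{OPT}_{k_i}\le2G_i$ for all $i\le d$.

### 4.3 Choosing the Durations

After the last stage, define

$$V_l(h)=F\Big(\sum_{l-w<j\le l}x_j(h)\Big),\qquad T_l=e^{-(h_1+\dots+h_{l-1})},\qquad p_l=T_l-T_{l+1}.$$

The fill function $\theta$ is chosen to make the following inequality hold.

**Lemma 3:** For every $h\in[0,H]^{\bar d}$,

$$\sum_{l=1}^dp_l\big(V_l(h)-(c-7\varepsilon)G_l\big)\ \ge\ -T_{d+1}\,rm.$$

Consider shortening each stage whose level has a surplus and lengthening each stage whose level has a deficit. At a fixed point of this rule, every surplus has weight zero. Lemma 3 then leaves almost no room for a deficit.

**Lemma 4:** A grid point $h$ with $V_l(h)\ge(c-10\varepsilon)G_l$ for all $l\le d$ can be found in time $(n/\varepsilon)^{O(W)}$.

**Lemma 5:** Put $C_0=32\varepsilon^{-2}\ln(1/\varepsilon)$. Given such an $h$, one can efficiently sample a hierarchy that, with probability at least $1-2\varepsilon$, satisfies $f(S_{k_l})\ge(c-14\varepsilon)G_l$ for all $l\le d$ with $G_l\ge C_0m$.

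*Proof of Theorem 1.* Suppose $\mathrm{OPT}_k\ge2C_0m$, and take the largest $l$ with $G_l\le\mathrm{OPT}_k$. Then $G_l\ge\mathrm{OPT}_k/(1+\varepsilon)\ge C_0m$. Lemmas 2 and 5 give

$$f(S_k)\ge f(S_{k_l})\ge(c-15\varepsilon)\,\mathrm{OPT}_k.$$

There are $(n/\varepsilon)^{O(W)}$ copies and distinct constraints (6). Each program is solved by the ellipsoid method. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability $0.99$.

The increments $\delta_j$ and the directions may be rounded down to polynomially many bits. Indeed, $\mathcal P$ is down-closed, and the estimates in the proof of Lemma 3 have slack of order $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/15$ completes the proof. ∎

The conclusion of Lemma 5 can be checked directly. Hence the failure probability can be reduced to any $\beta>0$ at the cost of a factor $O(\log(1/\beta))$ in time.

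### 4.4 The First Levels

For Theorem 2 we enumerate short prefixes and complete each by Theorem 1. We select among them using computable upper bounds on the optima.

Let $\gamma=c-\varepsilon>\frac12$, let $C$ be as in Theorem 1, and let $L$ be an integer. Add $2L$ dummy elements that have zero marginal value and belong to every basis. Deleting them from the final ordering cannot lower any level.

For an independent sequence $P$ of length $\ell\le L$ and for $k\ge\ell$, define:

- $m(P)$, the largest marginal value of an element extending $P$ to an independent set;
- $\pi(P)$, the maximum of $f(D|P)$ over independent sets $D$ of size $\ell$;
- $R_k(P)$, the maximum of $f(Y|P)$ with $P\cup Y$ independent and of size at most $k$.

Let $S^P$ be $P$ followed by the output of Theorem 1 for $f(\cdot|P)$ and the contraction $M/P$. We make the failure probabilities small enough that all these calls succeed with probability $0.9$. In that event,

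$$\hat R_k(P):=\max\{f(S^P_k|P)/\gamma,\ C\,m(P)\}\ \ge\ R_k(P),$$

and $\hat R_k(P)$ is nondecreasing in $k$.

An optimal set of size $k$ contains $k-\ell$ elements that extend $P$ to an independent set. Call them $Y_P$. The other $\ell$ elements add at most $\pi(P)$, so

$$\mathrm{OPT}_k\le f(P)+\pi(P)+R_k(P)\le f(P)+\pi(P)+\hat R_k(P). \tag{7}$$

Submodularity and monotonicity give, for any sets $Y,P,D$,

$$f(Y)\le f(Y|P)+f(Y|D)+I(P,D), \tag{8}$$

where $I(P,D)=f(P)+f(D)-f(P\cup D)$. For two prefixes of length $\ell$, taking $Y=Y_P\cap Y_D$ yields

$$\mathrm{OPT}_k\le\mathrm{OPT}_{2\ell}+\hat R_k(P)+\hat R_k(D)+I(P,D). \tag{9}$$

For $k\le2L$, compute $U_k=\mathrm{OPT}_k$ by enumeration. For larger $k$, let $U_k$ be the least of the rightmost bounds in (7) and (9). The algorithm returns the candidate $S^P$ with the largest *score* $\min_kf(S^P_k)/U_k$.

**Lemma 6:** There is an $L$, depending only on $\varepsilon$, such that some candidate has score at least $\frac12+\frac1L$ whenever all calls succeed.

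*Proof of Theorem 2.* For fixed $L$ the algorithm takes polynomial time. Since $U_k\ge\mathrm{OPT}_k$, Lemma 6 gives the first bound. By (7), every candidate satisfies $f(S_k^P)\ge\gamma\,\mathrm{OPT}_k-(2L+C)m$ for $k\ge\ell$. The same inequality is trivial for $k<\ell$. ∎

## 5 Limits of Approximation

The restriction in Theorem 1 cannot be removed, and its ratio cannot be raised.

**Theorem 3:** The following hold already for weighted coverage functions.

1. There is a graphic matroid on four elements, with an objective for which every hierarchy has ratio at most $(\sqrt5-1)/2<0.619$ at some level.
2. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm guarantees ratio $0.586$ at all levels for all matroids.
3. Unless NP $\subseteq$ BPP, no such algorithm guarantees $f(S_k)\ge(c+\eta)\mathrm{OPT}_k-C'm$ at all levels, for any constants $\eta>0$ and $C'$.

## 6 Summary

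One hierarchy can match the best polynomial-time ratio for submodular maximization over a matroid, up to $\varepsilon$, at every level worth more than a bounded number of elements. The greedy bound of $\frac12$ can be improved at all levels.

The results are theoretical, and the running times are far from practical. We have not determined the best ratio that holds at all levels without restriction. It exceeds $\frac12$ and is at most $(\sqrt5-1)/2$. The results also do not cover the rule in [1] that rescales $\lambda$ with $K$, since that changes the objective between levels.

## Supplementary Material

### A. Proof of Lemma 1

Increase the $v_j$ until $|v_j|=n_j$, keeping their sum $v$ in $\mathcal P$. This is possible because $k\le r$. It suffices to treat the enlarged vectors because $\mathcal P$ is down-closed.

Now $v$ is the mean indicator of a random independent set $A$ of size $k$. Give each $a\in A$ the label $j$ with probability $v_j(a)/v(a)$. Let $\sigma:A\to O$ be a Brualdi bijection, and let $y_j$ be the mean indicator of the image of the elements labelled $j$. Then $|y_j|=n_j$ and $\sum_jy_j=\mathbf 1_O$.

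Select at most one element $a\in A$, giving an element with label $j$ probability $q_j$. These probabilities sum to at most one. Replace the selected element by $\sigma(a)$. The result is independent, and its mean indicator is $\sum_j((1-q_j)v_j+q_jy_j)$. ∎

### B. Proof of Lemma 2

We use induction on $i$. Suppose $G_i\le\mathrm{OPT}_k$. Then $i\le\bar d$, because $\mathrm{OPT}_k\le rm$. By induction, stage $i$ is reached and $k_{i-1}\le k$. It remains to show that every program in the attempt with size $k$ is feasible.

In each copy, apply Lemma 1 to an optimal set $O$ of size $k$, with

$$v_j=\frac{x_j^{\alpha,t}}{\varepsilon+\phi_j},\qquad q_j=\frac{\delta_j}{\varepsilon+\phi_j+\delta_j}\le\frac1r.$$

Take $q_j=0$ for inactive classes, and $v_j=0$, $q_j=0$ for classes not owned. The resulting directions preserve (5).

Call a copy *complete* if it owns all active classes. For such a copy, the sum $y$ of the active directions satisfies $y\le\mathbf 1_O$ and $|y|=k-k_{i-w}$. Thus $y$ is a convex combination of indicators of subsets of $O$ that omit $k_{i-w}$ elements. By (2), subadditivity, the induction hypothesis, and (4), every $x\ge0$ satisfies

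$$F(x)+\nabla F(x)\cdot y\ \ge\ \mathrm{OPT}_k-\mathrm{OPT}_{k_{i-w}}\ \ge\ (1-\varepsilon)G_i.$$

Every $\alpha$ with $i-W+w<\alpha\le i-w+1$ gives complete copies. Their total weight in an average therefore lies between $1-2w/W\ge1-\varepsilon$ and $1$. The other copies contribute nonnegative terms.

So the true left side of (6) is at least $(1-2\varepsilon)G_i$, and its estimate is at least $(1-3\varepsilon)G_i$. This proves $k_i\le k$.

Finally, if $\mathrm{OPT}_{k_i}>2G_i$, then $\mathrm{OPT}_{k_i-1}\ge\mathrm{OPT}_{k_i}-m\ge G_i$. The first assertion would give $k_i\le k_i-1$, a contradiction. ∎

### C. Proof of Lemma 3

**Rounding to the grid.** Rounding $h$ down to a grid point changes the law of any $W$ coordinates of $t(h)$ by at most $W\xi/\rho$ in total variation. Any sum of class vectors, or of directions, therefore moves by at most $2rW\xi/\rho\le\varepsilon/(3r)$ in norm.

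Consequently each $V_l$ and the left side of (6) change by at most $\varepsilon m$. Allowing also for sampling error, the true left side of (6) is at least $(1-5\varepsilon)G_i$ for every real $h$.

**Credits.** Fix $h$ and omit it from the notation. In each step, credit class $j$ with $\nabla F(\bar x)\cdot\Delta x_j$, where $\Delta x_j$ is its increment. Let $Q_j$ be its accumulated credit.

We always have $\bar x\le\sum_jx_j$. By concavity and monotonicity of the gradient, the credit issued in a step is at least the increase of $F(\sum_jx_j)$. Hence, at all times,

$$F(\bar x)\le\sum_jQ_j. \tag{10}$$

For a bound in the other direction, let $x$ be the sum of at most $w$ consecutive classes. In any step that changes $x$, one of these classes is active, so $x\le\bar x$. Also $|\Delta x|\le\varepsilon/r$. Therefore

$$F(x+\Delta x)-F(x)\ \ge\ \nabla F(\bar x+\Delta x)\cdot\Delta x\ \ge\ \nabla F(\bar x)\cdot\Delta x-\frac{\varepsilon m}{r}|\Delta x|.$$

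Sum this over all steps, once for the classes in $(l-w,l]$ together and once for each earlier class. By (5), $x_j/(1+\varepsilon)\in\mathcal P$. So (3) and Lemma 2 give $F(x_j)\le2(1+\varepsilon)G_j$. Using (4), the final credits satisfy

$$\sum_{j\le l}Q_j\ \le\ V_l+\sum_{j\le l-w}F(x_j)+\varepsilon m\ \le\ V_l+3\varepsilon G_l. \tag{11}$$

**Potential.** Let a clock $u$ start at $1$ and be multiplied by $e^{-h_i/N}$ in each step of stage $i$. During that stage it falls from $T_i$ to $T_{i+1}$. Define

$$\Psi=\sum_j(T_j-cu)\,Q_j.$$

Consider a step that takes $u$ to $u'$. Under the durations $h$, an active class $j$ would have fill $1+\ln(1-cu/T_j)$. Its increment would be

$$\delta_j^h=\ln\frac{T_j-cu'}{T_j-cu}\ \ge\ \frac{c(u-u')}{T_j-cu'}.$$

Every copy in the average has $h_l\le t_l\le h_l+2\rho$ for its stages $l$. Its step is therefore at least as long, and its elapsed time for class $j$ is larger by at most $2\rho w=\varepsilon/3$. Since $(\ln\theta')'\ge-e$, its increment is at least $\exp(-e\varepsilon/3)\,\delta_j^h\ge(1-\varepsilon)\delta_j^h$.

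It follows that $\Delta x_j\ge(1-\varepsilon)\delta^h_jy_j$. With $Q_j$ evaluated before the step, (10) gives

$$\begin{aligned}
\Delta\Psi&=c(u-u')\sum_jQ_j+\sum_{j\text{ active}}(T_j-cu')\,\Delta Q_j\\
&\ge c(1-\varepsilon)(u-u')\Big(F(\bar x)+\nabla F(\bar x)\cdot\sum_{j\text{ active}}y_j\Big)\\
&\ge(c-4\varepsilon)(u-u')\,G_i.
\end{aligned}$$

Summing over all steps,

$$(c-4\varepsilon)\sum_lp_lG_l\ \le\ \sum_jT_jQ_j\ =\ \sum_lp_l\sum_{j\le l}Q_j+T_{d+1}\sum_jQ_j.$$

Now apply (11) and $\sum_jQ_j\le rm$. ∎

### D. Proof of Lemma 4

Set $h_l=0$ for $l>d$, and write $s_l(h)=V_l(h)-(c-7\varepsilon)G_l$. The copies have already been computed and do not depend on $h$, so $s_l$ is continuous. By Brouwer's theorem, the map

$$h_l\ \mapsto\ \min\{H,\max\{0,\ h_l-s_l(h)\}\}$$

has a fixed point in $[0,H]^d$. There, $s_l>0$ implies $h_l=0$ and hence $p_l=0$. All terms $p_ls_l$ are thus nonpositive.

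If $s_l<0$, then $h_l=H$. In this case $p_l=(1-e^{-H})T_l$ and $T_{d+1}\le e^{-H}T_l$. Lemma 3 gives $p_ls_l\ge-T_{d+1}rm$, and so

$$s_l\ge-\frac{rm}{e^H-1}\ge-\varepsilon m.$$

Rounding down yields a grid point with $V_l\ge(c-9\varepsilon)G_l$ for every $l$.

Each $V_l$ depends only on a window of at most $3W$ consecutive coordinates around $l$. Tabulate it on the grid to accuracy $\varepsilon m/2$. Dynamic programming over these windows maximizes the least estimated value of $V_l/G_l$ in time $(n/\varepsilon)^{O(W)}$. The maximizer loses at most a further $\varepsilon$. ∎

### E. Proof of Lemma 5

**Restoring feasibility.** For each $\alpha\le d$, invariant (5) shows that

$$Z_\alpha=\frac1{1+\varepsilon}\sum_{j\text{ owned by }\alpha}\mathbb E\,x_j^{\alpha,t(h)}\ \in\ \mathcal P.$$

Fix a residue modulo $W$, and add up its vectors $Z_\alpha$ in increasing order of $\alpha$. The vectors preceding $Z_\alpha$ involve disjoint sets of classes, all below $\alpha-w$. Their total norm is at most $k_{\alpha-w}$.

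By (1), we can keep the running sum in $\mathcal P$ by removing from $Z_\alpha$ a vector $b_\alpha$ of norm at most $k_{\alpha-w}$. Distribute this removal among the classes of $Z_\alpha$ in any way that keeps them nonnegative. We have $b_\alpha=0$ for $\alpha\le w$. Otherwise $F(b_\alpha)\le2G_{\alpha-w}$, by (3) and Lemma 2.

Average the results over the $W$ residues, and let $z_j$ be the part belonging to class $j$. Then $\sum_jz_j\in\mathcal P$, $|z_j|\le n_j$, and

$$\frac1{1+\varepsilon}\sum_{j\le l}x_j(h)\ \le\ \sum_{j\le l}z_j+\sum_{\alpha\le l}b_\alpha.$$

Concavity, subadditivity, and (4) give

$$F\Big(\sum_{j\le l}z_j\Big)\ \ge\ \frac{V_l}{1+\varepsilon}-\varepsilon G_l\ \ge\ (c-12\varepsilon)G_l.$$

**Rounding.** Replace each element $a$ by parallel elements $(a,1),\dots,(a,d)$. Give $(a,j)$ the mass $(1-\varepsilon)z_j(a)$, which defines a point of the enlarged matroid polytope. Apply swap rounding, and let $J_l$ be the set of elements chosen with a label at most $l$.

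The value $f(J_l)$ is a monotone submodular function of the labelled set, with marginals at most $m$. Its mean under independent sampling is at least

$$F\Big((1-\varepsilon)\sum_{j\le l}z_j\Big)\ \ge\ (c-13\varepsilon)G_l\ \ge\ G_l/2.$$

Since $F(x)\le m|x|$, this also shows $(1-\varepsilon)k_l\ge G_l/(2m)$. By the two tail bounds, the inequalities

$$|J_l|\le k_l,\qquad f(J_l)\ge(c-14\varepsilon)G_l$$

both hold except with probability $2\exp(-\varepsilon^2G_l/(16m))$.

Over the levels with $G_l\ge C_0m$, these probabilities sum to at most $2\sum_{i\ge0}\varepsilon^{2(1+\varepsilon i)}\le2\varepsilon$. Order the chosen elements by label and extend them to a basis. Whenever $|J_l|\le k_l$, we have $J_l\subseteq S_{k_l}$. ∎

### F. Proof of Lemma 6

Suppose that for each $L$ there is an instance, with successful calls, on which every score is below $\frac12+\frac1L$. Normalize $m=1$. All limits below are taken as $L\to\infty$. We will find candidates of fixed prefix length whose scores exceed $\frac12$ by a fixed amount along a subsequence.

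**The limiting gains.** The *gains* of an ordering are its successive marginal values. Pad them with zeros, so that the gain sequences of all hierarchies of an instance form a subset of the compact metrizable space $[0,1]^{\mathbb N}$.

Pass to a subsequence along which these subsets converge in the Hausdorff metric. The compact limit has a lexicographically largest member $(g_1,g_2,\dots)$, and $g_1=1$. Put $v_\ell=g_1+\dots+g_\ell$.

A choice of one independent sequence of length $\ell$ for each $L$ is *leading* if its gains converge to $g_1,\dots,g_\ell$. Fix hierarchies whose gains converge to $g$, and let $P_\ell$ denote their prefixes. We use two facts, both valid along subsequences.

(i) If the $j$th gain of $P$ is at least $g_j-o(1)$ for each $j\le\ell=|P|$, then $P$ is leading and $m(P)\le g_{\ell+1}+o(1)$. To see this, extend $P$ by a best element and then to a hierarchy. Every limit point of its gains is lexicographically at most $g$. In particular, $g$ is nonincreasing.

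(ii) Let $P$ be leading, and let $D$ be independent of the same size $\ell$. Using matroid augmentation, choose $d_\ell,d_{\ell-1},\dots,d_1\in D$ in turn so that $d_j$ extends the first $j-1$ elements of $P$. We call this ordering $D$ *against* $P$. By (i), $f(d_j|P)\le g_j+o(1)$, and so $\pi(P)\le v_\ell+o(1)$. If moreover $f(D|P)\ge v_\ell-\eta-o(1)$, then the $j$th gain of $D$ is at least

$$f(d_j\,|\,P\cup\{d_1,\dots,d_{j-1}\})\ \ge\ g_j-\eta-o(1).$$

**Fixed levels.** For every fixed $k$, we have $\limsup\mathrm{OPT}_k<2v_k$. Otherwise, along a subsequence, an optimal set $O$ has $f(O|P_k)\ge v_k-o(1)$. By (ii) and (i), $O$ has a leading order, so $f(O)\to v_k$, a contradiction.

Thus any leading prefix has ratios bounded away from $\frac12$ at the levels up to its own length.

**Levels with a large remainder.** Let $P$ be leading of length $\ell$, and fix $\sigma>Cg_{\ell+1}$. For large $L$, the condition $\hat R_k(P)\ge\sigma$ implies $f(S_k^P|P)=\gamma\hat R_k(P)$. By (7), uniformly over such $k$,

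$$\frac{f(S_k^P)}{U_k}\ \ge\ \frac{v_\ell+\gamma\sigma}{2v_\ell+\sigma}-o(1). \tag{12}$$

The fraction on the right exceeds $\frac12$. It therefore suffices to choose $P$ and $\sigma$ so that $U_k\le2v_\ell-\Omega(1)$ for all $k\ge\ell$ with $\hat R_k(P)<\sigma$. Put $\Lambda=2C$.

**Case 1: $g_{i+3\Lambda}\ge\frac45g_{i+1}>0$ for some $i\ge0$.** Take $\ell=i+2\Lambda$, $P=P_\ell$, and $\sigma=1.5\,Cg_{i+1}$. For $k\ge\ell+\Lambda$,

$$\hat R_k(P)\ge v_{\ell+\Lambda}-v_\ell-o(1)\ge1.6\,Cg_{i+1}-o(1)\ge\sigma.$$

For $\ell\le k<\ell+\Lambda$, apply (7) to $P_i$:

$$U_k=\mathrm{OPT}_k\le2v_i+3\Lambda g_{i+1}+o(1)\le2v_\ell-\tfrac15\Lambda g_{i+1}+o(1).$$

In the remaining cases $g$ decays geometrically, so $v=\sum_jg_j$ is finite.

**Case 2: $\liminf\pi(P_i)=v_i-\eta$ for some $i$ and some $\eta>0$.** Pass to a subsequence attaining this limit. By (ii), $\pi(P_\ell)\le v_\ell-\eta+o(1)$ for all $\ell\ge i$.

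Take $\sigma=\eta/2$, and choose $\ell\ge i$ with $Cg_{\ell+1}<\sigma$. If $\hat R_k(P_\ell)<\sigma$, then (7) gives $U_k\le2v_\ell-\eta/2+o(1)$.

**Case 3: $\pi(P_\ell)\to v_\ell$ for every $\ell$.** By (ii) and (i), for each $\ell$ there is a leading sequence $D_\ell$ with $I(P_\ell,D_\ell)\to0$. We first show that

$$v^*:=\sup_k\,\limsup\mathrm{OPT}_k<2v.$$

Choose $i\ge1$ with $v-v_i\le0.1$, and then $i'\ge i$ with $g_{i'+1}<0.1/i$. There is an $\eta\in(0,0.1)$ with the following property for all large $L$: every independent sequence $B$ of length $i'$ with gains at least $g_j-2\eta$ satisfies

$$f(B)\le v+0.1,\qquad m(B)\le0.1/i. \tag{13}$$

Otherwise a subsequence of violations with $\eta\to0$ would contradict (i).

Suppose $v^*\ge2v$. Then for some $k\ge i'$, along a subsequence, an optimal set $O$ of size $k$ has $f(O)\ge2v-\eta$. Let $B$ be its first $i'$ elements when ordered against $P_k$. By (ii), $B$ satisfies (13).

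Let $B'$ be the first $i$ elements of $O$ when ordered against $D_k$, and put $Y=O\setminus(B\cup B')$. Then

$$f(Y)\ \ge\ f(O)-f(B)-i\,m(B)\ \ge\ v-0.3\ \ge\ 0.7.$$

But $Y$ omits the first $i$ elements of both orders. By (ii), each of $f(Y|P_k)$ and $f(Y|D_k)$ is at most $v-v_i+o(1)$. Inequality (8) now gives $f(Y)\le0.2+o(1)$, a contradiction. Hence $v^*<2v$.

Put $\sigma=(2v-v^*)/8$, and choose $\ell$ with $Cg_{\ell+1}<\sigma$ and $v-v_\ell<\sigma$. Let $P$ be whichever of $P_\ell$ and $D_\ell$ first has $\hat R_k\ge\sigma$ as $k$ grows, or either one if neither does.

If $\hat R_k(P)<\sigma$, then both remainders are below $\sigma$. By (9),

$$U_k\le v^*+2\sigma+o(1)\le2v_\ell-4\sigma+o(1).$$

In every case some candidate has score $\frac12+\Omega(1)$ along a subsequence, contrary to our assumption. ∎

### G. Proof of Theorem 3

*Part 1.* Put $\beta=(\sqrt5-1)/2$. Take a path of three edges and replace one edge by two parallel edges $a,b$. Let $a$ and $b$ cover disjoint regions of measures $1$ and $\beta$. Let the other two edges cover the two halves of the region of $a$.

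Then $\mathrm{OPT}_1=1$ and $\mathrm{OPT}_3=1+\beta$. A hierarchy starting with $a$ has ratio $1/(1+\beta)=\beta$ at level $3$. Any other hierarchy has ratio at most $\beta$ at level $1$.

*Part 2.* Feige [5] proved that, for every $\eta>0$, it is NP-hard to distinguish set systems in which $\kappa$ sets cover everything from those in which no $\kappa$ sets cover more than a fraction $c+\eta$. Choose $\eta$ with $c+\eta=0.633$.

Take disjoint regions $A,B,Z$ of measures $1$, $0.71$, and $0.584$. The matroid is the direct sum of the following parts:

- three parallel elements $a,b,z$, covering $A,B,Z$ respectively;
- two copies of the set system, one on each half of $A$, each under a uniform matroid of rank $\kappa$;
- $2000\kappa$ unconstrained elements that divide $B$ into equal parts.

Suppose a perfect cover exists and a hierarchy has ratio $0.586$ at all levels. Its first element must be $a$ or $b$. If it is $a$, then level $2\kappa+1$ has value at most $1.00071$, against an optimum of at least $1.71$. This ratio is below $0.586$.

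So the first element is $b$, which excludes $a$ and $z$. The final optimum is $2.294$. The chosen sets must therefore cover a part of $A$ of measure at least

$$0.586\cdot2.294-0.71>0.633.$$

In the other case of Feige's theorem this is impossible, so the algorithm would distinguish the two cases.

*Part 3.* Take more than $2C'/\eta$ disjoint copies of Feige's instance with parameter $\eta/2$. Give each copy measure one and its own uniform matroid of rank $\kappa$. Then $m\le1$. If perfect covers exist, the last level must cover more than a fraction $c+\eta/2$ of some copy. This again distinguishes the two cases. ∎

## References

[1] M.-Y. Liu, O. Tuzel, S. Ramalingam, and R. Chellappa, "Entropy-rate clustering: Cluster analysis via maximizing a submodular function subject to a matroid constraint," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 36, no. 1, 2014.

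[2] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Mathematical Programming Study*, vol. 8, 1978.

[3] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM Journal on Computing*, vol. 40, no. 6, 2011.

[5] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, 1998.

[6] Y. Filmus and J. Ward, "A tight combinatorial algorithm for submodular maximization subject to a matroid constraint," arXiv:1204.4526, 2012.

[7] N. Buchbinder and M. Feldman, "Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint," in *IEEE Symposium on Foundations of Computer Science*, 2024.

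[8] A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh, "A Poisson process for submodular maximization," arXiv:2605.03071, 2026.

[9] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding for matroid polytopes and applications," arXiv:0909.4348, 2009.

[10] R. Hassin and S. Rubinstein, "Robust matchings," *SIAM Journal on Discrete Mathematics*, vol. 15, no. 4, 2002.

[11] A. Bernstein, Y. Disser, and M. Groß, "General bounds for incremental maximization," arXiv:1705.10253, 2017.

[12] S. Dasgupta and P. M. Long, "Performance guarantees for hierarchical clustering," *Journal of Computer and System Sciences*, vol. 70, no. 4, 2005.

[13] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz, "Incremental submodular maximization: Better than greedy," arXiv:2606.28558, 2026.

[14] A. Asadpour, R. Niazadeh, A. Saberi, and A. Shameli, "Ranking an assortment of products via sequential submodular optimization," arXiv:2002.09458, 2020.

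[15] R. A. Brualdi, "Comments on bases in dependence structures," *Bulletin of the Australian Mathematical Society*, vol. 1, 1969.

[16] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
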